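\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tO}{\tilde O}
\newcommand{\tp}{\tilde\pi}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Beyond the quadratic speed-up for active learning agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Is a quadratic gain the most that quantum mechanics can offer a deliberating agent? A reflecting agent draws its action from the stationary distribution of a Markov chain with spectral gap $\delta$, conditioned on a flagged set of weight $\epsilon$. The quantum agent of Paparo \emph{et al.} does this in $\tO(1/\sqrt{\epsilon\delta})$ steps. Here we construct an agent whose expected number of steps is $\tO(\sqrt{k/\epsilon}+1/\sqrt\delta+(k/\epsilon\delta)^{1/3})$, with polylogarithmic dependence on the error. The parameter $k\le1/\delta$ is a known bound on the mean excess number of returns to the flagged set. For bounded $k$ and $\epsilon^2\le\delta\le\sqrt\epsilon$, this is a cubic speed-up over every classical agent at inverse-polynomial error. For $\epsilon\le k\delta^2$ it is optimal up to logarithms. We show that no agent with a fixed running time or a coherent output can achieve this gain. When no bound on returns is known, we remove all multiplicative logarithms from the original result.
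\end{abstract}
\maketitle

\section{Introduction}

An agent that learns by acting must also decide quickly. Paparo, Dunjko, Makmal, Martin-Delgado and Briegel \cite{PDMMB} showed that quantum mechanics can shorten this deliberation even in a classical environment. They worked in the projective simulation (PS) model \cite{BD}, in which memory is a Markov chain. Using quantum walks \cite{Sze,MNRS}, they reproduced the behavior of a classical \emph{reflecting} agent in quadratically less time. Their scheme has since been adapted to trapped ions and demonstrated with them \cite{DFB,Sri}, and the supply of its initial state has been studied for slowly changing memories \cite{OBD}.

The theory of quantum walks has also advanced. A marked vertex can be found in about the square root of the hitting time \cite{AGJK,AGJ}, but without control over which vertex is found. Interpolated walks \cite{KMOR} do approximate the distribution that a reflecting agent needs. Their cost is the square root of the extended hitting time, multiplied by a polynomial in the inverse error. Transducers \cite{BJY} give error-free versions of amplitude amplification and of the reflection about the stationary state \cite{ARZ,CAG}, but the general conversion to a circuit again costs a polynomial in the inverse error. At high accuracy, and for general flagged sets, we know of no earlier polynomial improvement on Ref.~\cite{PDMMB}.

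In this paper we give such an improvement. We also prove that it lies beyond the reach of the methods just listed, and that it can exceed a quadratic speed-up over all classical agents.

\section{Internal time and accuracy of learning agents}

What should be asked of a faster agent? First, it should behave like the agent it replaces. If each decision has error $\alpha$ in variational distance, a history of $n$ decisions can have error $n\alpha$. A constant error also allows the agent to ignore its rarely chosen actions altogether. We therefore require, as Ref.~\cite{PDMMB} does, that the error can be reduced at polylogarithmic cost.

Second, the agent should complete many decisions in a given time. The relevant quantity is the \emph{expected} internal time per decision, since expectations add over a history.

Neither requirement forces the agent to prepare a superposition of its actions, or to spend equally long on all of them. Our agent uses this freedom. It occasionally deliberates for a long time, and on those occasions it amplifies the actions that are hard to reach far beyond their proper share. The difficulty is to make short and long deliberations add up to the correct distribution without knowing which actions are hard to reach.

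\section{Faster quantum agents based on projective simulation}

\subsection{The reflecting agent model}

Fix a percept. The agent's memory for it is an irreducible, aperiodic and reversible Markov chain $P$ on a finite set of clips, with stationary distribution $\pi$ and spectral gap at least $\delta$. A nonempty set $M$ of action clips is flagged, and $\epsilon=\pi(M)$. The agent must output an action according to the \emph{tailed distribution}
\[
\tp(x)=\pi(x)/\epsilon,\qquad x\in M .
\]
Its elementary operations are diffusions, which are classical or coherent steps of $P$, and checks of membership in $M$. As in Ref.~\cite{PDMMB}, the quantum agent begins each attempt with the state $\ket\pi=\sum_x\sqrt{\pi(x)}\ket x$. The agent of that work uses $\tO(1/\sqrt{\epsilon\delta})$ diffusions and $\tO(1/\sqrt\epsilon)$ checks.

The product $\epsilon\delta$ reflects the worst case, in which the walk lingers for $1/\delta$ steps at a typical flagged action. We measure the actual lingering by the \emph{recurrence}
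\begin{equation}\label{eq:rho}
\rho=\sum_{n\ge0}\big(\Pr[X_n\in M]-\epsilon\big),\qquad X_0\sim\tp ,
\end{equation}
where $(X_n)$ is the walk. One always has $\rho\le1/\delta$, and $\rho/\epsilon$ equals the extended hitting time of Ref.~\cite{KMOR} up to a factor $1-\epsilon$. Because $\rho$ is an average over $\tp$, it can stay bounded even when some actions of small weight hold the walk for $1/\delta$ steps.

\subsection{Cubic speed-up of reflecting agents}

Suppose the agent knows a number $k\in[1,1/\delta]$ with $\rho\le k$. Our main result, Theorem~\ref{thm:main} in the Appendix, is that it can sample from $\tp$ with an expected number
\begin{equation}\label{eq:main}
\tO\left(\sqrt{\frac k\epsilon}+\frac1{\sqrt\delta}+\Big(\frac{k}{\epsilon\delta}\Big)^{1/3}\right)
\end{equation}
of diffusions. On average it uses $\tO(1/\sqrt\epsilon)$ checks and $O(1)$ copies of $\ket\pi$. The hidden factors are polylogarithmic in $1/(\alpha\epsilon\delta)$ and do not depend on the number of clips.

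For a constant $k\ge3$, for $\epsilon^2\le\delta\le\sqrt\epsilon$, and for error $\alpha\le\delta/100$, the numbers of diffusions compare as follows. The lower bounds are proved in Theorem~\ref{thm:lower}.
\begin{center}
\begin{tabular}{ll}
\hline
Any classical agent, expected time & $\Omega((\epsilon\delta)^{-1})$\\
Any quantum agent with a fixed budget or a coherent output\quad{} & $\Omega((\epsilon\delta)^{-1/2})$\\
The agent of this paper, expected time & $\tO((\epsilon\delta)^{-1/3})$\\
\hline
\end{tabular}
\end{center}
The earlier methods repeat a circuit of bounded length until it succeeds. They can be cut off after $O(\log(1/\alpha))$ repetitions, so the second line applies to them up to that factor. Theorem~\ref{thm:lower} also shows that the first term of Eq.~\eqref{eq:main} is necessary. That term dominates whenever $\epsilon\le k\delta^2$.

The construction is based on short classical \emph{excursions}. An excursion starts at a flagged action, passes about $m$ checkpoints spaced about $k$ steps apart, and records those that are flagged. We split the possible record lengths $\ell$ into dyadic scales, using weights $\phi_j(\ell)$ that sum to one. Let $f_j(y)$ be the mean of $\phi_j(\ell)$ for an excursion from $y$. Scale $j$ carries only $O(2^{-j})$ of the tailed distribution. A quantum walk can produce the amplitudes $\sqrt{\pi(y)}f_j(y)$, suitably amplified, at a cost proportional to $2^j$. If scale $j$ is attempted with probability $2^{-j-1}$, all scales contribute equally to the expected time.

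Measurement, however, gives probabilities proportional to $\pi(y)f_j(y)^2$, and these do not sum to a multiple of $\pi(y)$. We correct this by reading the square as two independent excursions from $y$, joined into one list. By reversibility, the weight of the list does not depend on which entry is regarded as its root. The bias then depends only on the length of the list and the position of the root. A rejection step and a uniform choice of a new root remove it exactly. The procedure is listed in Fig.~\ref{fig:protocol}.

\begin{figure}[h]
\hrule\medskip
\begin{enumerate}
\item \textbf{Seed:} Using one copy of $\ket\pi$, obtain a pair $(j,y)$, with $y\in M$, with probability $K\pi(y)f_j(y)^2$. If no pair is obtained, start a new round.
\item \textbf{Grow:} Run independent excursions from $y$, retaining a record of length $\ell$ with probability $\phi_j(\ell)$, until two have been retained. Write down the first record backwards, then $y$, then the second record. Call this list $(x_0,\dots,x_n)$.
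\item \textbf{Re-root:} With probability $(n+1)/(200\,S(n))$, output $x_l$ for a uniformly random $l\in\{0,\dots,n\}$. Otherwise start a new round.
\end{enumerate}
\hrule
\caption{One round of deliberation. The quantities $K$, $\phi_j$ and $S$ are explicit and are given in Section~\ref{sec:exc}. The agent never computes $f_j$.}\label{fig:protocol}
\end{figure}

Several ingredients have precedents. Weak absorption on the flagged set is the idea behind interpolated walks \cite{KMOR}, and squared amplitudes are related to two-sided trajectories in Ref.~\cite{AGJK}. Spaced checks appear in Refs.~\cite{DH,AGJ,AC}. Random levels are used for unbiased estimation in Ref.~\cite{RG}, and re-rooting is a form of the mass-transport principle \cite{LP}. That averaging can enlarge quantum speed-ups was observed, for averages over inputs, in Ref.~\cite{AdW}.

\subsection{Arbitrary memories}

With no information about $\rho$, the exponents of Ref.~\cite{PDMMB} cannot be lowered, but its logarithms can. Theorem~\ref{thm:add} gives an agent that uses on average
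\begin{equation}\label{eq:add}
O\left(\frac1{\sqrt{\epsilon\delta}}+\frac{\log(1/\alpha)}{\sqrt\delta}\right)
\end{equation}
diffusions and $O(1/\sqrt\epsilon)$ checks. An agent that runs the cheaper of our two procedures is thus never asymptotically slower than the original one.

A similar additive bound was recently obtained for ground states \cite{JSWW,CGWZ}, where a final spectral filter removes the error. The tailed state is in general not an eigenvector of the walk, so that filter is unavailable. We instead keep the error inside a subspace that one final operation maps onto the tailed state.

\section{Discussion}

We have shown that the quantum advantage of a reflecting agent can be more than quadratic, with no loss in the accuracy of its behavior. The cost is governed by the average lingering of the walk on the flagged set, whereas an accurate classical agent must pay for the slowest flagged actions.

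The gain has three conditions. The agent needs a bound on the recurrence. It needs the coherent stationary state, as in Ref.~\cite{PDMMB}. Finally, the gain is in expected time, and the time taken is correlated with the action chosen, as happens in some classical perfect samplers (see Ref.~\cite{Fill}). It therefore speeds up a long sequence of decisions. Under a hard deadline for every single decision, Theorem~\ref{thm:lower} rules out any such gain. We do not know whether the last two terms of Eq.~\eqref{eq:main} are necessary.

\section{Appendix}

\subsection{Formal definitions}

We write $P(x,y)$ for the probability of a step from $x$ to $y$. Let $\Pi=\sum_{x\in M}\ket x\bra x$ and $\ket\tp=\Pi\ket\pi/\sqrt\epsilon$.

\begin{definition}[Quantum reflecting agent]
The agent is given a lower bound $\delta\in(0,1]$ on $1-\lambda_2(P)$, a number $\bar\epsilon\le1$ with $\epsilon\le\bar\epsilon\le2\epsilon$, and $\alpha\in(0,1/2]$. It may request copies of $\ket\pi$. A \emph{diffusion} is a controlled application of $U_P$ or $U_P^\dagger$, where $U_P$ is any unitary with
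\[
U_P\ket x\ket0=\ket x\ket{p_x},\qquad \ket{p_x}=\sum_y\sqrt{P(x,y)}\ket y .
\]
A \emph{check} is a controlled application of $I-2\Pi$. Operations that do not access $P$ or $M$ are not counted. The \emph{error} is the variational distance between the output distribution and $\tp$, where giving up counts as a separate output.
\end{definition}

The absolute spectral gap used in Ref.~\cite{PDMMB} is an admissible $\delta$. A classical step of $P$ costs one diffusion, followed by a measurement. The notation $\tO$ hides a fixed power of $\log(2/\alpha\epsilon\delta)$. For a subroutine with error $\eta$, it hides a fixed power of $\log(2/\eta\epsilon\delta)$.

Let $D=\mathrm{diag}(\sqrt\pi)\,P\,\mathrm{diag}(\sqrt\pi)^{-1}$ and $L=I-D$. By reversibility $D_{xy}=\sqrt{P(x,y)P(y,x)}$. Thus $L$ is symmetric, its kernel is spanned by $\ket\pi$, and its other eigenvalues lie in $[\delta,2]$. For $X_0\sim\tp$ we have $\Pr[X_n\in M]=\bra\tp D^n\ket\tp$, and $|\langle\pi\ket\tp|^2=\epsilon$. Hence Eq.~\eqref{eq:rho} reads
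\[
\rho=\bra\tp L^+\ket\tp\le1/\delta,
\]
where $L^+$ is the pseudoinverse.

\subsection{Quantum walk tools}

A circuit \emph{encodes} an operator $B$ if $B$ is the block of its unitary in which designated input and output ancillas are zero. Given encodings, one use of each suffices to encode a product, an adjoint, a half-difference, a multiple by a scalar in $[-1,1]$, or the stacked operator $\frac1{\sqrt2}\binom{B_1}{B_2}$. Let $B=\sum_i\sigma_i\ket{u_i}\bra{v_i}$ be a singular value decomposition, and let $|B|=\sqrt{B^\dagger B}$. For odd $g$ we put $g(B)=\sum_ig(\sigma_i)\ket{u_i}\bra{v_i}$, and for even $g$ we put $g(B)=g(|B|)$. A real polynomial is \emph{admissible} if it is odd or even and is bounded in modulus by one on $[-1,1]$.

\begin{fact}[Singular value transformation \cite{GSLW}]\label{f:svt}
Let $g$ be admissible of degree $d$. Then $g(B)$ can be encoded with $O(d)$ uses of an encoding of $B$ and its inverse. For contractions $B,B'$ one has $\|g(B)-g(B')\|\le4d\sqrt{\|B-B'\|}$.
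\end{fact}

\begin{fact}[Polynomials \cite{GSLW}]\label{f:poly}
For $\eta\in(0,1/2]$, $w\in(0,1]$ and $G>1$, there are odd admissible polynomials within $\eta$ of
\begin{enumerate}
\item[(i)] the constant $1$ on $[w,1]$, with degree $O(w^{-1}\log(1/\eta))$;
\item[(ii)] the function $Gx$ on $[0,1/(2G)]$, with degree $O(G\log(G/\eta))$;
\item[(iii)] the function $1/(4x)$ on $[1/2,1]$, with degree $O(\log(1/\eta))$.
\end{enumerate}
\end{fact}

\begin{lemma}\label{l:rat}
For $w\in(0,1]$ and $\eta\in(0,1/2]$, each of the functions $x/\sqrt{x^2+w^2}$ and $wx/(x^2+w^2)$ is within $\eta$ on $[-1,1]$ of an odd admissible polynomial of degree $O(w^{-1}\log(1/w\eta))$.
\end{lemma}

\begin{proof}
In the strip $|\mathrm{Im}\,z|\le w/2$ we have $\mathrm{Re}(z^2+w^2)\ge|z|^2+w^2/2$. Both functions are therefore analytic and bounded by one there. The strip contains the Bernstein ellipse of parameter $1+w/2$, so the Chebyshev truncation of degree $d$ has error at most $(4/w)(1+w/2)^{-d}$ \cite[Theorem 8.2]{Tre}. The truncation is odd. Make its error at most $\eta/2$ and divide it by $1+\eta/2$.
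\end{proof}

The walk enters through the operator $A\ket x=\frac12(I-\mathrm{SWAP})\ket x\ket{p_x}$, which is encoded with one diffusion. It satisfies
\[
A^\dagger A=L/2 .
\]
Its kernel is spanned by $\ket\pi$, and its nonzero singular values are at least $\sqrt{\delta/2}$. If $r$ is the polynomial of Fact~\ref{f:poly}(i) with $w=\sqrt{\delta/2}$, then $(1-r^2)(A)$ is within $2\eta$ of $\ket\pi\bra\pi$. This projector thus costs $\tO(1/\sqrt\delta)$ diffusions.

\subsection{Excursions of the classical walk}\label{sec:exc}

Fix $k\in[1,1/\delta]$ with $\rho\le k$, and an integer $J\ge0$ with $m=2^J\le1/\bar\epsilon$. Put
\[
q=1-\frac1m,\qquad K=\frac1{48\bar\epsilon},\qquad
R=\big(I+k(I-P)\big)^{-1}=\frac1{1+k}\sum_{n\ge0}\Big(\frac k{1+k}\Big)^nP^n .
\]
A step of $R$ consists of a geometric number of steps of $P$, with mean $k$. The chain $R$ is reversible with respect to $\pi$, and conjugation by $\mathrm{diag}(\sqrt\pi)$ turns it into $\hat R=(I+kL)^{-1}$.

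\begin{definition}[Excursion]
For an excursion from $y\in M$, draw $N\ge0$ with $\Pr[N=n]=q^n/m$ and run $N$ steps $Y_0=y,Y_1,\dots,Y_N$ of $R$. The \emph{record} is the subsequence of flagged entries of $(Y_1,\dots,Y_N)$, with repetitions. Its length is $\ell\ge0$.
\end{definition}

We write $\Pr_y$ and $\E_y$ for an excursion from $y$, and $\E_{\tp}$ when $y\sim\tp$. Set $z_{-1}=0$, $z_j=2^{-1/2^j}$ for $0\le j<J$, and $z_J=1$. For $0\le j\le J$ define
\[
\phi_j(\ell)=z_j^{\ell+1}-z_{j-1}^{\ell+1},\qquad f_j(y)=\E_y\,\phi_j(\ell),
\]
and let
\[
S(n)=\sum_{j=0}^J\sum_{i=0}^n\phi_j(i)\,\phi_j(n-i).
\]
The weights are positive and $\sum_j\phi_j=1$. Hence $0<f_j\le1$ and $\sum_jf_j=1$.

\begin{lemma}[Long records are rare]\label{l:rare}
We have $\E_{\tp}\,\ell\le2$, and $\sum_{y\in M}\pi(y)f_j(y)^2\le6\epsilon\,2^{-j}$ for every $j$.
\end{lemma}

\begin{proof}
We have $\E_{\tp}\,\ell=\sum_{n\ge1}q^n\bra\tp\hat R^n\ket\tp$. The component along $\ket\pi$ contributes $\epsilon(m-1)\le1$. For an eigenvalue $\lambda>0$ of $L$, one has $\sum_{n\ge1}(1+k\lambda)^{-n}=1/(k\lambda)$. The other components therefore contribute at most $\rho/k\le1$.

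Next, $\phi_j(\ell)\le1-z_{j-1}^{\ell+1}\le2^{1-j}(\ell+1)$. Averaging over $\tp$ and using $f_j^2\le f_j$ gives the second claim.
\end{proof}

\begin{lemma}[Every length is covered]\label{l:cover}
For all $n\ge0$, $S(n)\ge(n+1)/200$.
\end{lemma}

\begin{proof}
Call $i\in\{0,\dots,n\}$ central if both $i+1$ and $n-i+1$ are at least $(n+2)/4$. Each condition excludes $\lfloor(n+1)/4\rfloor$ indices, so at least $(n+1)/2$ are central. Also, $n-i$ is central whenever $i$ is. It suffices to find one weight that is at least $1/10$ at every central index.

Choose $j\ge0$ with $2^{j+1}\le n+2<2^{j+2}$. For central $i$ we have $1/2\le(i+1)/2^j\le3$. If $j<J$, then $t=z_j^{i+1}$ lies in $[1/8,1/\sqrt2]$, and $\phi_j(i)\ge t-t^2\ge7/64$. If $j\ge J$, then $i+1\ge2^{J-1}$, so $\phi_J(i)\ge1/2$.
\end{proof}

The acceptance probability in Fig.~\ref{fig:protocol} is thus at most one. The seed probabilities sum to at most $K\epsilon<1$. We call a round \emph{ideal} if its seed and its excursions have exactly the stated distributions.

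\begin{lemma}[Re-rooting]\label{l:root}
An ideal round outputs each $x\in M$ with probability exactly $K\pi(x)/200$. The expected number of excursions that it starts from $y$ is $2K\pi(y)$.
\end{lemma}

\begin{proof}
Let $e(y)$ be the probability that the record from $y$ is empty, and let $Q(y,x)$ be the probability that its first entry is $x$. Since $N$ is memoryless, the probability of the record $(x_1,\dots,x_\ell)$ is
\[
{\Pr}_y(x_1,\dots,x_\ell)=Q(y,x_1)\cdots Q(x_{\ell-1},x_\ell)\,e(x_\ell).
\]
Each term of $Q=\sum_{n\ge1}q^n\,\Pi R\,((I-\Pi)R)^{n-1}\Pi$ is a palindromic product of operators that are self-adjoint with respect to $\pi$. Hence $\pi(x)Q(x,y)=\pi(y)Q(y,x)$. It follows that, for a list $\mathbf x=(x_0,\dots,x_n)$ of flagged actions, the number
\begin{equation}\label{eq:mu}
\mu(\mathbf x)=\pi(x_i)\,{\Pr}_{x_i}(x_{i-1},\dots,x_0)\,{\Pr}_{x_i}(x_{i+1},\dots,x_n)
\end{equation}
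is the same for every $i\in\{0,\dots,n\}$. Indeed, it equals $\pi(x_0)e(x_0)e(x_n)\prod_{l=1}^nQ(x_{l-1},x_l)$.

Given the seed $(j,y)$, the two retained records are independent, each with law $\Pr_y(\cdot)\,\phi_j(\ell)/f_j(y)$. The two denominators cancel the factor $f_j(y)^2$ in the seed probability. So the round uses scale $j$ and builds $\mathbf x$ with its seed at position $i$ with probability
\[
K\mu(\mathbf x)\,\phi_j(i)\,\phi_j(n-i).
\]
Summing over $i$ and $j$ gives $K\mu(\mathbf x)S(n)$. For each $l$, the probability that $\mathbf x$ is built and position $l$ is output is therefore $K\mu(\mathbf x)/200$.

Now sum over all pairs $(\mathbf x,l)$ with $x_l=x$, using Eq.~\eqref{eq:mu} with $i=l$. The parts to the left and to the right of position $l$ range independently over all records from $x$. The sum is thus $K\pi(x)/200$.

Finally, the seed $(j,y)$ leads to $2/f_j(y)$ excursions on average, and $\sum_jK\pi(y)f_j(y)^2\cdot2/f_j(y)=2K\pi(y)$.
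\end{proof}

\subsection{Behavior and internal time of the faster agent}

We first implement the seed step, and then assemble the agent.

\begin{lemma}[Quantum seeds]\label{l:seed}
The seed step can be performed within variational distance $\eta$, using one copy of $\ket\pi$. On average it takes $\tO(1/\sqrt\epsilon)$ checks and $\tO(\sqrt{k/\epsilon}+1/\sqrt{\epsilon\delta m})$ diffusions.
\end{lemma}

\begin{proof}
For a function $h$ on $M$, write $\ket h=\sum_{y\in M}\sqrt{\pi(y)}h(y)\ket y$. Let $h_j(y)=\E_y\,z_j^{\ell+1}$, so that $f_j=h_j-h_{j-1}$, $h_{-1}=0$ and $h_J=1$. We describe exact operators first and treat the approximations at the end.

\emph{Step 1: a resolvent formula.} Let $0\le j<J$ and $\gamma_j=1/z_j-1$, so that $2^{-j-1}\le\gamma_j\le1$. The diagonal matrix $Z=(I+\gamma_j\Pi)^{-1}$ multiplies flagged entries by $z_j$. With $\mathbf 1$ the all-ones vector, we have on $M$
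\[
h_j=\frac1m\sum_{n\ge0}q^nZ(RZ)^n\mathbf 1=\frac1m\,(Z^{-1}-qR)^{-1}\mathbf 1 .
\]
Conjugating by $\mathrm{diag}(\sqrt\pi)$ gives
\begin{equation}\label{eq:res}
\ket{h_j}=\frac1m\,\Pi\Lambda_j^{-1}\ket\pi,\qquad \Lambda_j=\frac1mI+q(I-\hat R)+\gamma_j\Pi .
\end{equation}

\emph{Step 2: encoding the resolvent with a gain.} Apply $x/\sqrt{x^2+w^2}$ with $w^2=1/(2k)$ to $A$. By Lemma~\ref{l:rat}, the result $\hat A$ costs $\tO(\sqrt k)$ diffusions. It satisfies $\hat A^\dagger\hat A=kL(I+kL)^{-1}=I-\hat R$. Form
\[
B_j=\frac1{\sqrt2}\begin{pmatrix}\sqrt q\,\hat A\\ \sqrt{\gamma_j}\,\Pi\end{pmatrix},
\qquad\text{so that}\qquad B_j^\dagger B_j+\frac1{2m}I=\frac12\Lambda_j .
\]
Applying $wx/(x^2+w^2)$ with $w^2=1/(2m)$ to $B_j$ gives $2wB_j\Lambda_j^{-1}$. Its lower block is $E_j=\sqrt{\gamma_j/m}\;\Pi\Lambda_j^{-1}$. This operator costs $\tO(\sqrt{km})$ diffusions and $\tO(\sqrt m)$ checks, and by Eq.~\eqref{eq:res}
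\[
E_j\ket\pi=\sqrt{\gamma_jm}\,\ket{h_j}.
\]
We also set $E_J=\Pi$, for which $E_J\ket\pi=\ket{h_J}$, and $E_{-1}=0$.

\emph{Step 3: amplification by a known factor.} Let $0\le j\le J$ and $c_j=\sqrt{m\,2^{-j-1}}$. The known factors multiplying $\ket{h_j}$ and, for $j\ge1$, $\ket{h_{j-1}}$ in Step 2 are at least $c_j$. Scale $E_j$ and $E_{j-1}$ down so that these factors equal $c_j$. Take their half-difference, and multiply it on the right by $\ket\pi\bra\pi$. This encodes the rank-one operator
\[
F_j=\tfrac12c_j\ket{f_j}\bra\pi
\]
with $\tO(\sqrt{km}+1/\sqrt\delta)$ diffusions and $\tO(\sqrt m)$ checks. Put $G_j=2^{j+2}\sqrt{K/m}$, which exceeds $1/2$. By Lemma~\ref{l:rare},
\[
G_jF_j=\sqrt{2^{j+1}K}\,\ket{f_j}\bra\pi,\qquad \|G_jF_j\|^2\le12K\epsilon\le\tfrac14 .
\]
Hence $G_jF_j$ can be encoded with $\tO(G_j)$ uses of $F_j$. We use Fact~\ref{f:poly}(ii) if $G_j>1$, and scaling otherwise.

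\emph{Step 4: sampling.} Choose $j\in\{0,\dots,J\}$ with probability $2^{-j-1}$, and return no pair with the remaining probability. Apply the encoding of $G_jF_j$ to $\ket\pi$ and measure. If the output ancillas are zero and the clip $y$ is flagged, return $(j,y)$. This pair has probability $2^{-j-1}\cdot2^{j+1}K\pi(y)f_j(y)^2$, as required. Up to logarithms, the expected number of uses of the operators $F_j$ is
\[
\sum_{j=0}^J2^{-j-1}G_j=2(J+1)\sqrt{K/m}=\tO(1/\sqrt{\epsilon m}).
\]
Multiplying by the cost of $F_j$ gives the stated bounds.

\emph{Precision.} An operator error $\eta/2$ in $G_jF_j$ changes the outcome distribution by at most $\eta$. The polynomial transformations are nested to depth three. Each degree is at most a polynomial in $1/(\epsilon\delta)$ times the logarithm of the inverse accuracy. Choose the accuracies from the outermost transformation inwards, using the perturbation bound of Fact~\ref{f:svt}. All of them can then be taken to be fixed powers of $\eta\epsilon\delta/2$, which affects only the logarithmic factors.
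\end{proof}

\begin{theorem}[Faster quantum reflecting agents]\label{thm:main}
Given $k\in[1,1/\delta]$ with $\rho\le k$, there is a quantum reflecting agent with error at most $\alpha$ that uses, in expectation, $O(1)$ copies of $\ket\pi$, $\tO(1/\sqrt\epsilon)$ checks, and
\[
\tO\left(\sqrt{k/\epsilon}+1/\sqrt\delta+\big(k/(\epsilon\delta)\big)^{1/3}\right)
\]
diffusions.
\end{theorem}

\begin{proof}
\emph{The ideal process.} Repeat ideal rounds until one gives an output. By Lemma~\ref{l:root}, the output has law exactly $\tp$, and the expected number of rounds is $200/(K\epsilon)=O(1)$. The expected total number of excursions from $y$ is $400\,\tp(y)$.

\emph{Cost of excursions.} An excursion takes fewer than $km$ diffusions on average. To obtain its record, store $Y_1,\dots,Y_N$ and find the flagged positions one at a time. When $t\ge1$ of them remain, the search of Ref.~\cite{BBHT} finds one with $O(\sqrt{N/t})$ expected checks, without knowing $t$. Cut each search off after $O(\sqrt N)$ checks, and stop after $O(\log(m/\eta))$ consecutive failures.

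This uses $\tO(\sqrt{N(\ell+1)})$ expected checks. It misses a position with probability at most $N\eta/m$, which averages to less than $\eta$. By the Cauchy--Schwarz inequality and Lemma~\ref{l:rare}, $\E_{\tp}\sqrt{N(\ell+1)}\le\sqrt{3m}\le\sqrt{3/\epsilon}$.

Call each seed step and each excursion a \emph{call}. If every call of the ideal process is charged the expected cost of its implementation, the expected total is $\tO(1/\sqrt\epsilon)$ checks and
\begin{equation}\label{eq:trade}
\tO\left(km+\sqrt{k/\epsilon}+1/\sqrt{\epsilon\delta m}\right)
\end{equation}
diffusions.

\emph{The real process.} The ideal process makes at most $C$ calls on average, for an absolute constant $C$. The real agent uses the implementations above, and gives up if it needs more than $n_0=\lceil2C/\alpha\rceil$ calls. It takes $\eta=\alpha\bar\epsilon\delta/(2n_0^2)$. Couple the two processes call by call. They disagree within $n_0$ calls with probability at most $n_0\eta\le\alpha/2$. The ideal process needs more than $n_0$ calls with probability at most $\alpha/2$. So the error is at most $\alpha$.

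Given the past, the expected cost of a call depends only on its type and its starting clip, and is at most $W=\tO(1/(\epsilon\delta))$. Disagreement therefore adds at most $n_0^2\eta W=\tO(1)$ to the expected numbers of diffusions and checks. It adds at most $n_0^2\eta\le1$ to the expected number of copies.

\emph{Choice of $m$.} Let $m_*=(k^2\bar\epsilon\delta)^{-1/3}$, for which
\[
km_*=(\bar\epsilon\delta m_*)^{-1/2}=\big(k/(\bar\epsilon\delta)\big)^{1/3}.
\]
If $m_*\ge1$, let $m$ be the largest power of two not exceeding $\min\{m_*,1/\bar\epsilon\}$. Then Eq.~\eqref{eq:trade} gives the claim. If $m_*<1$, then $(k/(\bar\epsilon\delta))^{1/3}>(\bar\epsilon\delta)^{-1/2}$, and the agent of Theorem~\ref{thm:add} below meets the bound.
\end{proof}

\subsection{Agents without a bound on the recurrence}

\begin{theorem}[Additive cost of accuracy]\label{thm:add}
There is a quantum reflecting agent that prepares a state within trace distance $\alpha$ of $\ket\tp$. In expectation it uses $O(1)$ copies of $\ket\pi$, $O(1/\sqrt\epsilon)$ checks, and the number of diffusions in Eq.~\eqref{eq:add}.
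\end{theorem}

\begin{proof}
By Fact~\ref{f:poly}(i) there is an odd admissible $r$ of degree $O(1/\sqrt\delta)$ with $r\ge1/2$ on $[\sqrt{\delta/2},1]$. The operator $A_1=r(A)$ is encoded exactly. Its kernel is spanned by $\ket\pi$, and its other singular values lie in $[1/2,1]$. Define
\[
B=\frac1{\sqrt2}\begin{pmatrix}A_1\\ \Pi\end{pmatrix},\qquad
C_0=\frac1{4\sqrt2}\begin{pmatrix}-\Pi A_1^+&\ \Pi\end{pmatrix}.
\]
Since $A_1^+A_1=I-\ket\pi\bra\pi$, we have
\begin{equation}\label{eq:read}
C_0B=\frac{\sqrt\epsilon}8\,\ket\tp\bra\pi .
\end{equation}
Thus $C_0$ maps every vector in the range of $B$ to a multiple of $\ket\tp$.

Write an arbitrary vector as $v=c\ket\pi+v_\perp$ with $v_\perp\perp\ket\pi$. Then $\|v_\perp\|\le2\|A_1v\|$ and $|c|\sqrt\epsilon\le\|\Pi v\|+\|v_\perp\|$. Therefore
\[
\sqrt\epsilon\,\|v\|\le\|\Pi v\|+4\|A_1v\|\le6\|Bv\| .
\]
Choose an odd admissible $p$ of degree $O(1/\sqrt\epsilon)$ with $p\ge1/2$ on $[\sqrt{\bar\epsilon/2}/6,1]$. This interval contains all singular values of $B$. As $p(B)=B\,p(|B|)\,|B|^{-1}$, Eq.~\eqref{eq:read} gives $C_0\,p(B)\ket\pi=\xi\ket\tp$, where
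\[
\xi=\frac{\sqrt\epsilon}8\bra\pi\,p(|B|)\,|B|^{-1}\ket\pi
\ge\frac{\sqrt\epsilon}{16}\,\bra\pi B^\dagger B\ket\pi^{-1/2}=\frac{\sqrt2}{16}>\frac1{12}.
\]
Here we used Jensen's inequality and $\|B\ket\pi\|^2=\epsilon/2$.

Let $u$ be the polynomial of Fact~\ref{f:poly}(iii) with $\eta=\alpha/24$. Replacing $A_1^+/4$ by $u(A_1)^\dagger$ in $C_0$ gives an operator $C_1$ with $\|C_1-C_0\|\le\alpha/24$. It is encoded with $O(\log(1/\alpha))$ uses of $A_1$ and $O(1)$ checks.

Apply the encoding of $C_1\,p(B)$ to $\ket\pi$ and measure the output ancillas. They are zero with probability at least $(1/12-1/48)^2$, and the normalized state is then within $2(\alpha/24)/\xi\le\alpha$ of $\ket\tp$. Repeat until this happens. Each attempt uses $B$ a total of $O(1/\sqrt\epsilon)$ times and $C_1$ once.
\end{proof}

\subsection{Comparison of agent models}

Let $\mathcal C(\epsilon,\delta,k)$ be the class of instances with $\pi(M)=\epsilon$, spectral gap at least $\delta$, and $\rho\le k$. As in Ref.~\cite{PDMMB}, agents access the chain through diffusions. For a classical agent, a diffusion is a sample from $P(x,\cdot)$ at any clip $x$ of its choice, and a copy is a sample from $\pi$. Checks are free in this section. Copies must be limited, since about $1/\epsilon$ of them solve the problem without any diffusion.

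\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\epsilon\le1/2$ and $3\le k\le1/\delta$. Suppose that on every instance of $\mathcal C(\epsilon,\delta,k)$ an agent has error at most $\alpha$, and uses in expectation at most $T$ diffusions and at most $10^{-4}/\epsilon$ copies.
\begin{enumerate}
\item[(a)] If the agent is classical and $\alpha\le\delta/100$, then $T=\Omega(1/(\epsilon\delta))$.
\item[(b)] If the agent is quantum and $\alpha\le1/200$, then $T=\Omega(\sqrt{k/\epsilon})$.
\item[(c)] Let the agent be quantum and $\alpha\le\delta/100$. If the two resource bounds hold in every run, or if the agent outputs a state within trace distance $\alpha$ of $\ket\tp$, then $T=\Omega(1/\sqrt{\epsilon\delta})$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Two instances.} Take an unflagged clip $o$ and $M=\{a,b,b'\}$. For $\beta,\theta\in(0,1/2]$ put $\pi(o)=1-\epsilon$ and
\[
\tp(a)=1-\beta,\quad \tp(b)=\tfrac{15}{16}\beta,\quad \tp(b')=\tfrac1{16}\beta,\qquad
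\theta_a=\tfrac12,\quad\theta_b=\theta_{b'}=\theta .
\]
For $x\in M$ let $P(x,o)=\theta_x$ and $P(o,x)=\pi(x)\theta_x/(1-\epsilon)$. All remaining probability goes to self-loops. This chain is reversible and lazy. Its Dirichlet form satisfies
\[
\sum_{x\in M}\pi(x)\theta_x\,(g(x)-g(o))^2\ge\theta\,\mathrm{Var}_\pi(g),
\]
so its gap is at least $\theta$. The function with $g(o)=0$ and $g(x)=(1-\epsilon)/\theta_x$ on $M$ solves $(I-P)g=\mathbf 1_M-\epsilon$. Hence
\[
\rho=\E_{\tp}\,g-\E_\pi g=(1-\epsilon)^2\big(2(1-\beta)+\beta/\theta\big).
\]
For (a) and (c) take $\beta=\theta=\delta$, which gives $\rho\le3$. For (b) take $\beta=1/2$ and $\theta=1/k$, which gives $\rho\le1+k/2\le k$. In each case the instance lies in the class and $\alpha\le\beta/100$.

Let $P'$ be the chain with $b$ and $b'$ exchanged, and $\pi'$ its stationary distribution. The two chains differ only in the row of $o$, by at most $2\beta\epsilon\theta$ in variational distance. The distance between $\pi$ and $\pi'$ is at most $\beta\epsilon$.

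\emph{Classical agents.} Couple the runs on $P$ and $P'$. They ever disagree with probability at most $2\beta\epsilon\theta T+10^{-4}\beta$. Their probabilities of outputting $b$ differ by at least $7\beta/8-2\alpha\ge0.85\,\beta$. This proves (a).

\emph{Quantum agents.} Obtain $U_{P'}$ from $U_P$ by the plane rotation that takes $\ket o\ket{p_o}$ to $\ket o\ket{p'_o}$. The squared distance between coherent encodings of two distributions is at most twice their variational distance. Hence
\[
\|U_P-U_{P'}\|\le2\sqrt{\beta\epsilon\theta},\qquad
\big\|\ket\pi^{\otimes c}-\ket{\pi'}^{\otimes c}\big\|\le\sqrt{2c\beta\epsilon}.
\]
Abort the agent if it asks for more than $8T$ diffusions or more than $8\cdot10^{-4}/\epsilon$ copies. By Markov's inequality this happens with probability at most $1/4$. Let $s$ and $s'$ be the probabilities that the truncated agent outputs $b$ on $P$ and on $P'$, where a quantum output is measured. Deferring measurements and replacing the oracle calls one at a time, as in Ref.~\cite{BBBV}, gives
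\[
\sqrt s-\sqrt{s'}\le16\,T\sqrt{\beta\epsilon\theta}+0.04\sqrt\beta .
\]
Correctness on $P'$ gives $s'\le\beta/16+\alpha\le\beta/9$. Therefore $s\ge\beta/4$ implies $T=\Omega(1/\sqrt{\epsilon\theta})$. It remains to verify $s\ge\beta/4$ in each case.

In (b), $s\ge15/32-\alpha-1/4\ge1/8=\beta/4$. In (c), if the resource bounds hold in every run, the agent is never aborted and $s\ge15\beta/16-\alpha\ge\beta/4$.

Finally, suppose the output state is within $\alpha$ of $\ket\tp$. Let $\sigma$ be the unnormalized part of it that comes from runs that are not aborted. Then $\mathrm{tr}\,\sigma\ge3/4$, and the weight of $\sigma$ orthogonal to $\ket\tp$ is at most $\alpha$. Splitting $\ket b$ into its components along and orthogonal to $\ket\tp$, we obtain
\[
\sqrt s=\|\sigma^{1/2}\ket b\|\ge\sqrt{\tp(b)\,(3/4-\alpha)}-\sqrt\alpha\ge\tfrac12\sqrt\beta .\qedhere
\]
\end{proof}

The agents of Theorems~\ref{thm:main} and~\ref{thm:add} respect the limit on copies once $\epsilon$ is below an absolute constant. For constant $k$ and $\epsilon^2\le\delta\le\sqrt\epsilon$, both $\epsilon^{-1/2}$ and $\delta^{-1/2}$ are at most $(\epsilon\delta)^{-1/3}$. Theorem~\ref{thm:main} and part (a) then give the cubic speed-up. For $\epsilon\le k\delta^2$, the last two terms of Eq.~\eqref{eq:main} are at most $\sqrt{k/\epsilon}$, so part (b) shows that Theorem~\ref{thm:main} is optimal up to logarithmic factors. Part (b) with $k=1/\delta$ shows that the first term of Eq.~\eqref{eq:add} is optimal up to a constant.

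\end{document}
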